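# A Short Nonasymptotic Analysis of ESPRIT and Spatial-Smoothing ESPRIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of $K$ frequencies from $L$ snapshots in Gaussian noise of variance $\sigma^2$. Yang proved that if ESPRIT or spatial-smoothing ESPRIT is exact in the noiseless or infinite-snapshot limit, then its error is at most $C\max\{\sigma,\sigma^2\}/\sqrt L$ with high probability. We give a short, self-contained proof under the same hypotheses, with smaller constants and failure probabilities. One scalar Gaussian integral controls the sample covariance matrix, with or without smoothing. Weyl's inequality and a similarity identity of Huang and Liu then give the frequency error. No $\sin\Theta$ theorem, Gaussian singular value inequality or Hadamard product is needed. A supplementary argument replaces the explicit exponential factor in $K$ by a polynomial.

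## I. Introduction

Direction finding with a uniform linear array, like many other tasks in signal processing, amounts to recovering the frequencies of a few superimposed sinusoids. With $N$ sensors, $K$ sources and $L$ snapshots, the data are

$$Y=A_NS+E. \tag{1}$$

Here $S\in\mathbb C^{K\times L}$ holds the source signals, $E$ is noise, and $A_m$ is the $m\times K$ Vandermonde matrix with $(l,k)$ entry $z_k^{l-1}$, where $z_k=e^{i2\pi f_k}$. The number $K$ is known, and the set $\mathcal T=\{f_1,\dots,f_K\}\subset[0,1)$ of distinct frequencies is sought.

ESPRIT [1] computes an estimate of $\mathcal T$ from the leading eigenvectors of the sample covariance matrix. When sources are coherent or snapshots are few, this matrix is first averaged over subarrays. The averaging is called spatial smoothing (SS), and it has a forward-only (FOSS) version [2] and a forward-backward (FBSS) version [3]. Yang [4] obtained the following guarantee for all three algorithms.

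**Theorem 1 (Informal; [4]).** *For Gaussian sources and noise, ESPRIT (or SS-ESPRIT) obeys a high-probability error bound $C\max\{\sigma,\sigma^2\}/\sqrt L$, with $C$ independent of $\sigma$ and $L$, precisely when it is exact without noise or with infinitely many snapshots.*

The quantitative forms of this statement are [4, Theorems 13 and 15]. We prove both, together with the equivalence, using two observations.

First, a quadratic form in the smoothed sample covariance matrix is an average of noncentral chi-square variables. By convexity, the average inherits any common bound on their exponential moments, however they depend on one another. One scalar calculation therefore covers all noise terms and all three algorithms.

Second, the part of the Vandermonde matrix that lies outside the estimated signal subspace can be bounded directly by Weyl's inequality, with no condition on the size of the noise.

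### A. Relations to Prior Art

The proof in [4] bounds a subspace distance by the Davis–Kahan theorem. It estimates the linear and quadratic noise terms separately by Gaussian matrix inequalities, repeats the argument for FOSS and FBSS, and compares smoothed source covariances by the Schur product theorem. The passage to frequencies is imported from [5], [6]. It involves aligning two orthonormal bases and perturbing a nonnormal matrix. From [4] we keep the centering of the covariance matrix and the plan of treating fixed sources before random ones.

The closest later work is by Huang and Liu [7]. They project the Vandermonde matrix onto the estimated signal subspace and observe that, in this basis, the ESPRIT matrix is a perturbation of a diagonal matrix. Our Appendix C is their argument [7, Lemma 2.4 and Appendix A], written out together with the classical eigenvalue matching argument [8, Ch. IV, Theorem 3.3]. Nonunitary changes of basis were used earlier in [9].

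To bound the projection residual, Huang and Liu use optimal low-rank approximation, a trace expansion, von Neumann's trace inequality and two Gaussian matrix inequalities. Theorem 3 and Lemma 5 below replace these steps. Their Gaussian result [7, Theorem 3.3] concerns unsmoothed ESPRIT and requires lower bounds on the signal-to-noise ratio and on $L$, so it does not contain Theorem 1. Where it applies, its dependence on the conditioning of the problem is better than that in [4] or here.

The remaining devices have known sources. Estimating a norm with one random vector goes back at least to Dixon [10], and the use of convexity for dependent averages to Hoeffding [11, Section 5]. The chi-square calculation is the usual Chernoff bound. Inequality (12) is equivalent to the separation-free bound in [5, Lemma 3]. Each of these is proved where it is used.

### B. Notation

We write $\overline X$, $X^H$, $X^\dagger$ and $\|X\|$ for the conjugate, conjugate transpose, pseudo-inverse and spectral norm of $X$. Eigenvalues $\lambda_j$ of Hermitian matrices and singular values $\sigma_j$ are in decreasing order. Inequalities between Hermitian matrices refer to the positive semidefinite order. Deleting the last row of $X$ gives $X_\uparrow$, and deleting the first gives $X_\downarrow$.

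We use three textbook facts:

- The rank of $A_m$ is $\min\{m,K\}$.
- The eigenvalues of a square matrix, counted with multiplicity, depend continuously on its entries.
- For Hermitian $X$ and $W$, we have $|\lambda_j(X+W)-\lambda_j(X)|\le\|W\|$ (Weyl's inequality).

### C. Organization

Section II puts the three algorithms in a common form. Sections III and IV give the probabilistic and deterministic estimates, and Section V combines them to prove Theorem 1. Section VI improves the dependence on $K$ and is not needed for that proof. Four of the proofs are deferred to the Appendices.

## II. ESPRIT and SS-ESPRIT

### A. Assumptions

The assumptions are those of [4], with $\mathcal{CN}$ denoting the circular complex Gaussian law.

- **A1:** $E$ has independent $\mathcal{CN}(0,\sigma^2)$ entries, where $\sigma\ge0$.
- **A2:** $S$ has independent $\mathcal{CN}(0,\Sigma)$ columns.
- **A3:** $S$ is independent of $E$.

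When only A1 is assumed, $S$ is a fixed matrix. We put $\widehat\Sigma=SS^H/L$ and $r=\operatorname{rank}\Sigma$.

### B. ESPRIT

The input is an $M\times M$ Hermitian matrix $\widehat R$, where $M\ge\max\{K,2\}$. Ordinary ESPRIT takes $M=N$ and $\widehat R=YY^H/L$. Let the columns of $\widehat U$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $\widehat R$. The algorithm computes the eigenvalues $\hat z_k=|\hat z_k|e^{i2\pi\hat f_k}$ of

$$\Psi=\widehat U_\uparrow^\dagger\widehat U_\downarrow$$

and returns $\widehat{\mathcal T}=\{\hat f_1,\dots,\hat f_K\}$. Its error is the matched distance

$$\operatorname{md}(\widehat{\mathcal T},\mathcal T)=\min_\psi\max_k\min_{l\in\mathbb Z}|\hat f_{\psi(k)}-f_k-l|\le\tfrac12,$$

where $\psi$ runs over permutations.

There is a choice of $\widehat U$ when eigenvalues are tied, and a choice of $\hat f_k$ when $\hat z_k=0$. All error bounds are understood to hold simultaneously for all choices. We call the algorithm *exact* on $\widehat R$ if every choice returns $\mathcal T$. As in [4], the limiting cases in Theorem 1 refer to running the algorithm on the limiting covariance matrix.

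### C. SS-ESPRIT

Let $P=N-M+1\ge1$, $A=A_M$ and $Z=\operatorname{diag}(z_1,\dots,z_K)$. For $1\le p\le P$, rows $p,\dots,p+M-1$ of (1) form the block

$$Y_p=AZ^{p-1}S+E_p.$$

FOSS uses these $P$ blocks, and ordinary ESPRIT is its case $P=1$. FBSS also uses the $P$ blocks

$$J\overline{Y_p}=AZ^{2-M-p}\,\overline S+J\overline{E_p},$$

where $J$ reverses the order of the rows. In every case, with $n=P$ or $n=2P$, the input is

$$\widehat R=\frac1{nL}\sum_{j=1}^nY_jY_j^H,\qquad Y_j=AS_j+E_j,\qquad \|S_j\|=\|S\|. \tag{2}$$

Under A1 each $E_j$ has independent $\mathcal{CN}(0,\sigma^2)$ entries, although different blocks may be dependent.

The average $\frac1{nL}\sum_jS_jS_j^H$ equals $\mathcal S(\widehat\Sigma)$, where the smoothing map $\mathcal S$ is, for FOSS and FBSS respectively,

$$\mathcal S_{\rm F}(X)=\frac1P\sum_{p=1}^PZ^{p-1}XZ^{1-p},\qquad \mathcal S_{\rm FB}(X)=\frac12\Big(\mathcal S_{\rm F}(X)+Z^{1-M}\,\overline{\mathcal S_{\rm F}(X)}\,Z^{M-1}\Big).$$

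Both maps are real-linear and preserve positive semidefiniteness, so they preserve order. We put

$$\widehat\Gamma=\mathcal S(\widehat\Sigma),\qquad\Gamma=\mathcal S(\Sigma).$$

Depending on the algorithm, $\Gamma$ is the matrix called $\Sigma$, $\Sigma_{\rm SS}$ or $\Sigma'_{\rm SS}$ in [4].

## III. Perturbation Bounds for Sample Covariance Matrices

### A. From Quadratic Forms to Norms

For $g\sim\mathcal{CN}(0,I_d)$, $b\in\mathbb C^d$ and $t<1$, completing the square in the Gaussian density gives

$$\mathbb E\,e^{t\|b+g\|^2}=(1-t)^{-d}\exp\frac{t\|b\|^2}{1-t}. \tag{3}$$

Every probability estimate below comes from this formula.

**Lemma 2.** *Let $X$ be a random $d\times d$ Hermitian matrix such that $\mathbb P(|x^HXx|>\theta)\le p$ for every fixed unit vector $x$. Then $\mathbb P(\|X\|>\frac43\theta)\le8^{d-1}p$.*

*Proof.* Take $x=g/\|g\|$, with $g\sim\mathcal{CN}(0,I_d)$ independent of $X$. Condition on $X$, and use coordinates in an orthonormal eigenbasis whose first eigenvalue has modulus $\|X\|$. If $|x_1|^2\ge\frac78$, then $|x^HXx|\ge(\frac78-\frac18)\|X\|$. Since $|g_1|^2$ is exponential with mean one, (3) gives

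$$\mathbb P\big(|x_1|^2\ge\tfrac78\big)=\mathbb P\Big(|g_1|^2\ge7\sum_{j>1}|g_j|^2\Big)=\mathbb E\,e^{-7\sum_{j>1}|g_j|^2}=8^{1-d}.$$

Hence $8^{1-d}\,\mathbb P(\|X\|>\frac43\theta)\le\mathbb P(|x^HXx|>\theta)\le p$. ∎

### B. Data and Source Covariances

**Theorem 3.** *Assume A1. Let $u\ge M$ and $\delta=\sqrt{u/L}$. With probability at least $1-e^{-u}$, the matrix (2) satisfies*

$$\|\widehat R-A\widehat\Gamma A^H-\sigma^2I\|\le8\sigma\|A\|\|\widehat\Sigma\|^{1/2}\delta+16\sigma^2\max\{\delta,\delta^2\}. \tag{4}$$

*Proof.* See Appendix A. ∎

**Lemma 4.** *Assume A2 and $L\ge16r$. Then $\frac14\Sigma\le\widehat\Sigma\le\frac94\Sigma$ with probability at least $1-e^{-L/16}$.*

*Proof.* See Appendix B. ∎

## IV. Error Bounds for Signal Subspace and Frequency Estimation

This section is deterministic. The input is any matrix of the form

$$\widehat R=AGA^H+\sigma^2I+W, \tag{5}$$

with $G\ge0$ and $W$ Hermitian. For $M\ge K+1$ we define

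$$\kappa=\frac{5K}{\sigma_K(A_M)\,\sigma_K(A_{M-1})}<\infty. \tag{6}$$

### A. Signal Subspace Estimation

**Lemma 5.** *If $M\ge K+1$ and $G>0$, then*

$$\|(I-\widehat U\widehat U^H)A\|\le\frac{2\|W\|}{\sigma_K(A)\lambda_K(G)}. \tag{7}$$

*Proof.* Put $Q=I-\widehat U\widehat U^H$. The $M-K$ smallest eigenvalues of $AGA^H$ vanish, so Weyl's inequality gives $\|Q(\widehat R-\sigma^2I)\|\le\|W\|$. Thus $\|QAGA^H\|\le2\|W\|$. Finally, $GA^H$ has the right inverse $(A^H)^\dagger G^{-1}$, whose norm is at most $1/(\sigma_K(A)\lambda_K(G))$. ∎

### B. Frequency Estimation

**Theorem 6.** *If $M\ge K+1$ and $G>0$, then*

$$\operatorname{md}(\widehat{\mathcal T},\mathcal T)\le\frac{\kappa\|W\|}{\lambda_K(G)}. \tag{8}$$

*Proof.* See Appendix C. ∎

The case $W=0$ yields the familiar criterion for exact recovery, stated in [4, Theorems 2 and 3].

**Corollary 7.** *The algorithm is exact on $AGA^H+\sigma^2I$ if and only if $M\ge K+1$ and $G>0$.*

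*Proof.* Sufficiency follows from (8). If $M=K$ or $G$ is singular, some $K$-dimensional subspace contains both the range of $AGA^H$ and the first coordinate vector $e_1$. This subspace is an admissible range for $\widehat U$. Writing $e_1=\widehat Uc$, we get $\widehat U_\downarrow c=0$. So $\Psi$ has the eigenvalue zero, which determines no frequency. ∎

## V. Stability and Resolution of ESPRIT and SS-ESPRIT

### A. Stability

**Theorem 8.** *Let $M\ge K+1$, $u\ge M$ and $\delta=\sqrt{u/L}$. The following hold for each of ESPRIT, FOSS-ESPRIT and FBSS-ESPRIT.*

1. *Under A1, if $\widehat\Gamma>0$, then with probability at least $1-e^{-u}$,*

$$\operatorname{md}(\widehat{\mathcal T},\mathcal T)\le\frac{\kappa}{\lambda_K(\widehat\Gamma)}\Big(8\sigma\|A\|\|\widehat\Sigma\|^{1/2}\delta+16\sigma^2\max\{\delta,\delta^2\}\Big). \tag{9}$$

2. *Under A1–A3, if $\Gamma>0$ and $L\ge\max\{u,16r\}$, then with probability at least $1-e^{-u}-e^{-L/16}$,*

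$$\operatorname{md}(\widehat{\mathcal T},\mathcal T)\le\frac{112\,\kappa\sqrt u}{\lambda_K(\Gamma)}\cdot\frac{\max\{\sigma\|A\|\|\Sigma\|^{1/2},\sigma^2\}}{\sqrt L}. \tag{10}$$

*Proof.* For part 1, insert (4) into (8) with $G=\widehat\Gamma$. For part 2, the event of Lemma 4 gives $\|\widehat\Sigma\|^{1/2}\le\frac32\|\Sigma\|^{1/2}$. It also gives $\widehat\Gamma\ge\frac14\Gamma$, because $\mathcal S$ preserves order. By A3, part 1 applies conditionally on any such $S$. Since $\delta\le1$, the resulting constant is $4(12+16)=112$. ∎

We now check that this contains the bounds of [4] with their stated constants. Put

$$\kappa_0=\frac{2^{2K+4}K^{3/2}\sqrt M}{\sigma_K^3(A)}. \tag{11}$$

The hypotheses of [4, Theorems 13 and 15] are those of parts 1 and 2 with $u=M$. Apart from the trivial bound $\operatorname{md}\le1$, their conclusions are:

- inequality (9) with $\kappa_0$ and $12$ in place of $\kappa$ and $8$, with failure probability $3Pe^{-M/2}$;
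- inequality (10) with $\kappa_0$ and $144$ in place of $\kappa$ and $112$, with failure probability $3Pe^{-M/2}+2e^{-L/32}$.

**Corollary 9.** *We have $\kappa\le\kappa_0$. Hence Theorem 8 implies all cases of [4, Theorems 13 and 15].*

*Proof.* Write $\prod_k(z-z_k)=z^K+\sum_{j<K}c_jz^j$, so that $1+\sum_j|c_j|\le2^K$. The last row of $A_M$ is the combination of the preceding $K$ rows with coefficients $-c_j$. Therefore

$$\|A_Mx\|\le2^K\|A_{M-1}x\|\qquad\text{for all }x\in\mathbb C^K, \tag{12}$$

and $\kappa\le5K2^K/\sigma_K^2(A)$. This is at most $\kappa_0$, because $\sigma_K(A)$ does not exceed the column norm $\sqrt M$. ∎

The equivalence in Theorem 1 takes the following precise form.

**Theorem 10.** *Under A1–A3, the following are equivalent for each of the three algorithms.*

1. *$M\ge K+1$ and $\Gamma>0$.*
2. *The algorithm is exact on $A\Gamma A^H+\sigma^2I$, the almost sure limit of $\widehat R$ as $L\to\infty$.*
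3. *For $\sigma=0$ and $L\ge r$, the algorithm is almost surely exact.*
4. *There is a constant $C$ such that, for all $\sigma\ge0$ and $L\ge\max\{M,16r\}$, the error is at most $C\max\{\sigma,\sigma^2\}/\sqrt L$ with probability at least $1-e^{-M}-e^{-L/16}$.*

*Proof.* Corollary 7 gives $1\Leftrightarrow2$, and (10) with $u=M$ gives $1\Rightarrow4$.

For $L\ge r$, the matrices $\widehat\Sigma$ and $\Sigma$ almost surely have the same range, so each is bounded by a positive multiple of the other. Applying $\mathcal S$ shows that $\widehat\Gamma>0$ if and only if $\Gamma>0$. At $\sigma=0$ we have $\widehat R=A\widehat\Gamma A^H$. By Corollary 7, exactness then has probability one if statement 1 holds and probability zero otherwise. This proves $1\Leftrightarrow3$. It also proves $4\Rightarrow1$, on taking $\sigma=0$ and $L$ large. ∎

### B. Resolution

Let $\Delta$ be the minimum wrap-around separation of $\mathcal T$. Following [4], resolution $\Delta$ is achieved if $\operatorname{md}(\widehat{\mathcal T},\mathcal T)<\Delta/2$. The next statement contains [4, Corollary 17].

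**Corollary 11.** *In part 2 of Theorem 8, resolution $\Delta$ is achieved with the stated probability if, in addition,*

$$L>u\left(\frac{224\,\kappa\max\{\sigma\|A\|\|\Sigma\|^{1/2},\sigma^2\}}{\lambda_K(\Gamma)\,\Delta}\right)^2.$$

*Proof.* The right side of (10) is then below $\Delta/2$. ∎

## VI. Minimum Singular Values of Consecutive Vandermonde Matrices

The exponential growth in (12) cannot be avoided. For $M=K+1$ the best constant there is $(1+\sum_j|c_j|^2)^{1/2}$, which tends to $\binom{2K}{K}^{1/2}$ as the nodes merge. However, (6) only calls for a comparison of two minimum singular values, and these may be attained at different vectors.

**Proposition 12.** *If $M\ge K+1$, then $\sigma_K(A_M)\le3K^{5/2}\sigma_K(A_{M-1})$. Consequently*

$$\kappa\le\frac{15K^{7/2}}{\sigma_K^2(A)}.$$

*Proof.* See Appendix D. ∎

Thus the explicit factor $4^K$ in (11) can be replaced by a polynomial for every set of distinct frequencies.

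## VII. Conclusion

The nonasymptotic guarantees of [4] follow from a scalar exponential moment, Weyl's inequality and the perturbation of a diagonal matrix. Spatial smoothing needs no separate analysis, because averaging preserves both exponential moment bounds and the positive semidefinite order. For the same reason, the failure probability does not grow with the number of subarrays.

## Appendix

### A. Proof of Theorem 3

Let $W=\widehat R-A\widehat\Gamma A^H-\sigma^2I$. If $\sigma=0$, then $W=0$. Otherwise we divide $S$ and $E$ by $\sigma$ and assume $\sigma=1$. Put $\beta=\|A\|\|\widehat\Sigma\|^{1/2}$ and $v=2\beta^2+1$.

Fix a unit vector $x$. By (2),

$$L\,x^HWx=\frac1n\sum_{j=1}^n\xi_j,\qquad\xi_j=\|b_j+g_j\|^2-\|b_j\|^2-L,$$

where $g_j=E_j^Hx\sim\mathcal{CN}(0,I_L)$, and $b_j=S_j^HA^Hx$ satisfies $\|b_j\|^2\le L\beta^2$. For $|t|\le\frac12$ we have $-t-\ln(1-t)\le t^2$, so (3) gives

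$$\ln\mathbb E\,e^{t\xi_j}=\frac{t^2\|b_j\|^2}{1-t}+L\big(-t-\ln(1-t)\big)\le Lvt^2.$$

By convexity, $\mathbb E\,e^{tLx^HWx}\le\frac1n\sum_j\mathbb E\,e^{t\xi_j}\le e^{Lvt^2}$. Markov's inequality, applied with both signs, yields

$$\mathbb P\big(|x^HWx|>vt+4\delta^2/t\big)\le2e^{-4u},\qquad0<t\le\tfrac12.$$

Choose $1/t=2+\sqrt v/(2\delta)$. Since $\sqrt v\le\frac32\beta+1$,

$$vt+4\delta^2/t\le4\delta\sqrt v+8\delta^2\le6\beta\delta+12\max\{\delta,\delta^2\}.$$

Lemma 2 now gives (4), with failure probability at most $2\cdot8^{M-1}e^{-4u}\le e^{-u}$. ∎

### B. Proof of Lemma 4

We may assume $r\ge1$. Write $\Sigma=VV^H$ and $S=VS_0$, where $V$ is $K\times r$ and $S_0$ has independent $\mathcal{CN}(0,1)$ entries. Put $X=S_0S_0^H/L$.

For a unit vector $x$ we have $S_0^Hx\sim\mathcal{CN}(0,I_L)$. Markov's inequality and (3), with $t=-1$ and $t=\frac12$, give

$$\mathbb P\big(x^HXx<\tfrac12\big)\le(\sqrt e/2)^L,\qquad\mathbb P\big(x^HXx>2\big)\le(2/e)^L.$$

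Both bounds are at most $e^{-0.193L}$, while $8^r\le8^{L/16}\le e^{0.13L}$. Apply Lemma 2 to $X-\frac54I$ with $\theta=\frac34$. It shows that $\frac14I\le X\le\frac94I$, except with probability at most $e^{-0.063L}\le e^{-L/16}$. Since $\widehat\Sigma=VXV^H$, the lemma follows. ∎

### C. Proof of Theorem 6

Put $s=\sigma_K(A_{M-1})$ and $\varepsilon=\|W\|/(s\,\sigma_K(A)\lambda_K(G))$. We must show that $\operatorname{md}\le5K\varepsilon$. Since $\operatorname{md}\le\frac12$ always holds, we may assume $\varepsilon\le\frac1{10}$.

As in [7], set

$$T=\widehat U^HA,\qquad B=\widehat UT,\qquad D=A-B.$$

Lemma 5 gives $\|D\|\le2\varepsilon s\le s/5$. Hence $B_\uparrow=A_{M-1}-D_\uparrow$ satisfies $\sigma_K(B_\uparrow)\ge4s/5$. Because $B_\uparrow=\widehat U_\uparrow T$, the matrix $T$ is invertible, $\widehat U_\uparrow$ has full column rank, and $B_\uparrow^\dagger=T^{-1}\widehat U_\uparrow^\dagger$. Using $A_\downarrow=A_\uparrow Z$, we obtain

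$$T^{-1}\Psi T=B_\uparrow^\dagger B_\downarrow=Z+F,\qquad F=B_\uparrow^\dagger(D_\uparrow Z-D_\downarrow),\qquad\|F\|\le\frac{2\|D\|}{4s/5}\le5\varepsilon.$$

Let $0\le t\le1$. If $(Z+tF)x=\lambda x$ and $\|x\|=1$, then

$$\min_k|\lambda-z_k|\le\|(\lambda I-Z)x\|\le5\varepsilon.$$

So the eigenvalues of $Z+tF$ stay in the union of the closed discs of radius $5\varepsilon$ about the $z_k$. By continuity, each connected component of this union contains equally many eigenvalues at $t=0$ and at $t=1$. A component has diameter at most $10K\varepsilon$. After relabeling, therefore, $|\hat z_k-z_k|\le10K\varepsilon$ for all $k$.

Let $d_k\in[0,\frac12]$ be the wrap-around distance between $\hat f_k$ and $f_k$. Since $e^{i2\pi\hat f_k}$ is a nearest point of the unit circle to $\hat z_k$,

$$4d_k\le2\sin(\pi d_k)=|e^{i2\pi\hat f_k}-z_k|\le2|\hat z_k-z_k|\le20K\varepsilon.$$

Thus $d_k\le5K\varepsilon$ for all $k$. ∎

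### D. Proof of Proposition 12

We use the standard correspondence between left inverses of Vandermonde matrices and interpolating polynomials (see, e.g., [12]). The degree is lowered by a variant of Laguerre's polar derivative. The norm of a polynomial means the Euclidean norm of its coefficients.

Put $m=M-1\ge K$ and fix $k$. Row $k$ of $A_M^\dagger$ lists the coefficients of a polynomial $q$ with

$$\deg q\le m,\qquad q(z_k)=1,\qquad q(z_j)=0\ \ (j\ne k),\qquad\|q\|\le1/\sigma_K(A_M).$$

Define the polynomials

$$h=q'-\sum_{j\ne k}\frac{q}{z-z_j},\qquad\tilde q=q-\frac{(z-z_k)h}{m-K+1}.$$

At a node $z_l$ with $l\ne k$, the term $j=l$ of the sum equals $q'(z_l)$ and the other terms vanish. So $h(z_l)=0$, and $\tilde q$ agrees with $q$ at all $K$ nodes. The coefficient of $z^{m-1}$ in $h$ is $m-K+1$ times that of $z^m$ in $q$. Hence $\deg\tilde q\le m-1$.

If $q=\sum_la_lz^l$, the coefficient of $z^l$ in $q/(z-z_j)$ is $\sum_{p=1}^{m-l}z_j^{p-1}a_{l+p}$. Its coefficient vector is thus a sum of $m$ truncated shifts of that of $q$, each multiplied by a unimodular number. It follows that $\|q/(z-z_j)\|\le m\|q\|$. Also $\|q'\|\le m\|q\|$, so $\|h\|\le Km\|q\|$. Since $m\le K(m-K+1)$,

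$$\|\tilde q\|\le\Big(1+\frac{2Km}{m-K+1}\Big)\|q\|\le\frac{3K^2}{\sigma_K(A_M)}.$$

As $k$ varies, the coefficient vectors of the polynomials $\tilde q$ form the rows of a left inverse of $A_{M-1}$. Its spectral norm is at least $1/\sigma_K(A_{M-1})$, and its Frobenius norm is at most $3K^{5/2}/\sigma_K(A_M)$. This proves the proposition. ∎
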